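# Constant-Degree Pseudorandom Generators with Polynomial Stretch from LPN with Inverse-Polynomial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generator is in $\oplus\text{-}\mathsf{NC}^0$ if its output bits are constant-degree polynomials over $\mathbb F_2$. Hirahara and Nanashima showed that polynomial-stretch pseudorandom generators (PPRGs) exist in this class exactly when a certain noiseless learning problem is hard with a fixed-parameter tractable (FPT) number of samples. They proposed random parity decision trees as a source of this hardness.

We derive both the generators and the hardness from learning parity with noise (LPN). We assume that the search problem is hard for polynomial-size circuits, with uniform examples, polynomially many samples, and noise rate $n^{-\delta}$ for some constant $\delta\in(0,1)$. Under this assumption:

- There is a single explicit PPRG of degree three, with a uniform seed and no public parameters. If $\delta>1/2$, there is one of degree two.
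- For every odd constant $K$, the majority of $K$ secret random parities is pseudorandom on $N^{\Omega(\delta K)}$ uniform examples of length $N$. The exponent is optimal up to a factor depending only on $\delta$. If $K$ tends to infinity slowly, this function is a weak pseudorandom function.
- Efficiently learning random parity decision trees of constant depth $d\ge6$ from uniform examples, with constant advantage above $2^{-d/2}$, takes $N^{\Omega(\delta d/\log d)}$ samples. Random trees of logarithmic depth cannot be learned with constant advantage in polynomial time.

The reductions apply a hidden linear map to each batch of LPN samples. This keeps the public matrix uniform while changing the shape of the noise.

# 1 Introduction

Hard learning problems are a source of simple cryptography [BFKL94]. Hirahara and Nanashima [HN22] made this connection exact for some of the simplest primitives. They characterized PPRGs, which stretch $N$ bits to $N^{1+\Omega(1)}$ bits, in $\mathsf{NC}^0$, in Fourier-sparse functions, and in $\oplus\text{-}\mathsf{NC}^0$. Each exists if and only if an associated noiseless learning problem is hard with FPT samples.

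These equivalences do not identify a hard distribution, and they do not derive either side from an established assumption. We do both for the two classes that allow long parities, starting from LPN.

**Generators.** The familiar candidates for constant-degree PPRGs are Goldreich's local function [Gol11; App13] and random quadratic systems [BGP06]. In both cases one assumes the hardness of a map that already has constant degree and long output. LPN gives polynomial stretch in constant depth with unbounded fan-in [YS16], but there is a basic obstacle to constant degree. A nonzero Boolean polynomial of degree $d$ equals one with probability at least $2^{-d}$, so it cannot sample a noise bit of rate $n^{-\delta}$. Noise of constant rate can be sampled, but it has too much entropy to permit polynomial stretch in one step.

The usual remedy is to give up the uniform seed [JLS21; ABCM25]. We show that this is unnecessary.

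**Learning.** Parity decision trees of logarithmic depth are learnable with membership queries [KM93]. Ordinary random decision trees of logarithmic depth are learnable from uniform examples [JS05]. Hirahara and Nanashima asked about random *parity* decision trees without queries, and based candidate generators on this problem. Under the uniform distribution it reduces to LPN [FGKP06]. We give a reduction in the other direction, from LPN with inverse-polynomial noise, although the trees have no noise at all.

## 1.1 Our Assumption and Learning Model

**Assumption $\mathrm{LPN}(\delta)$.** Here $\delta\in(0,1)$ is a constant. For any polynomially bounded $M=M(n)$, draw $A\in\mathbb F_2^{M\times n}$ and $s\in\mathbb F_2^n$ uniformly, and draw $e\leftarrow\mathrm{Ber}(n^{-\delta})^M$. Every polynomial-size circuit family recovers $s$ from $(A,As+e)$ with only negligible probability.

The matrix is neither sparse nor structured. The assumption becomes weaker as $\delta$ decreases.

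Our target functions have the form $x\mapsto f(Ux)$. The predicate $f:\mathbb F_2^K\to\mathbb F_2$ is known, and $U\in\mathbb F_2^{K\times N}$ is uniform and secret. Examples $x\in\mathbb F_2^N$ are always uniform. A learner sees $m$ labeled examples and predicts the label of a fresh one. Its *advantage* is its success probability minus $1/2$. For a class with parameter $d$, it uses *FPT samples* if $m\le h(d)N^c$, where $c$ is independent of $d$.

## 1.2 Our Results

**Theorem 1** (informal). *Under $\mathrm{LPN}(\delta)$, there is a single explicit PPRG of degree three. If $\delta>1/2$, there is one of degree two.*

The cubic generator outputs a matrix $AS+E$. Each column of $E$ is divided into blocks, and each block, read as a square matrix, is
$$\sum_{c=1}^t g_c\,u_cv_c^{\mathsf T}.$$
The seed consists of $A$, $S$, and all the bits $g_c$ and vectors $u_c,v_c$. The quadratic generator omits the bits $g_c$. Degree one is impossible by linear algebra.

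The second result gives a very simple hard target function.

**Theorem 2** (informal). *Assume $\mathrm{LPN}(\delta)$, and let $K\le(\delta/2)\log N$ be odd. The labels $\mathrm{MAJ}_K(Ux)$ are pseudorandom on any polynomial number $m\le N^{\delta K/65}$ of uniform examples. For $K=3$, one can take $m\le N^{2\delta'}$ for any constant $\delta'<\delta$.*

For constant $K$, an unbounded learner needs only $O(KN)$ samples, while linearization learns in polynomial time from $O(N^K)$ samples. Thus, for fixed $\delta$, the sample exponent of efficient learning is $\Theta(K)$. For $K=3$, the lower bound approaches the linearization bound as $\delta$ approaches one.

If $K$ tends to infinity within the stated range, however slowly, then every polynomial $m$ is allowed. The result is a weak pseudorandom function consisting of $K$ parity gates and one majority gate.

The third result concerns the problem proposed in [HN22, Definition 2]. In *$d$-LRPDT*, the target is a complete binary tree of depth $d$. Each internal node queries an independent uniform parity, and each leaf has an independent uniform label.

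**Theorem 3** (informal). *Assume $\mathrm{LPN}(\delta)$. For constant $d\ge6$, an efficient learner with $N^{c\delta d/\log d}$ uniform examples has advantage at most $2^{-d/2}+\mathsf{negl}(N)$ on $d$-LRPDT, where $c>0$ is an absolute constant. If $d\to\infty$ and $d=O(\log N)$, every efficient learner from uniform examples has advantage $o(1)$.*

Some advantage depending on $d$ is unavoidable. Two examples reach the same leaf with probability at least $2^{-d}$, so repeating the first label has advantage at least $2^{-d-1}$. The inverse-polynomial advantage in the hypotheses of [HN22, Section 6] therefore requires a restriction on the leaf labels. Our formal theorem supplies one for uniform examples: the advantage is negligible for every balanced labeling that satisfies a simple mixing condition.

**Corollary 1.** *Under $\mathrm{LPN}(\delta)$, there are single generators in $\oplus\text{-}\mathsf{NC}^0$ with any prescribed polynomial stretch, and there is a collection of PPRGs in $O(1)$-Fourier-sparse functions. Hence the equivalent conditions in Theorem 2(2), Theorem 3, and Theorem 4 of [HN22] all hold.*

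**Limits.** We do not obtain generators in $\mathsf{NC}^0$ itself, because our output bits contain long parities. We also leave open constant noise, and degree two when $\delta\le1/2$.

## 1.3 Related Work

Applebaum, Ishai, and Kushilevitz [AIK08] obtained linear stretch in $\mathsf{NC}^0$ from LPN with sparse matrices. Jain, Lin, and Sahai [JLS21] compress a sparse vector by arranging it in matrices and factoring them. Applebaum, Bui, Couteau, and Melissaris [ABCM25] develop local compression schemes for sparse noise. The compressed seeds in the last two works have special distributions. Our first construction also uses low-rank factorizations, and its new feature is that uniform factors suffice.

Low-rank noise is the subject of the MinRank problem. Courtois [Cou01] related it to decoding in the worst case; see [CMV25] for its average-case form. Reusing one matrix with many secrets follows the synthesizer idea of Naor and Reingold [NR99]. Golowich, Moitra, and Rohatgi [GMR24] reduce LPN to batches with weakly dependent noise. The batch distributions in our meta-theorem instead exclude some noise patterns altogether. This is the setting of the algorithm of Arora and Ge [AG11], so a bound on the number of samples is essential there.

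Ding, Jain, and Komargodski constructed weak pseudorandom functions in $\mathsf{NC}^1$ from LPN with inverse-polynomial noise [DJK25], and later strong ones [DJK26]. Theorem 2 gives a much simpler weak pseudorandom function, which is in particular a DNF of parities. Candidates in $\mathsf{AC}^0\circ\mathrm{MOD}_2$ appear in [ABGKR14; BCGIKS21]. They aim at higher security levels than we prove, but rest on new conjectures.

Using a stable function to remove noise is the idea behind learning with rounding [BPR12]. Daniely [Dan16] bundles noisy parities to reduce error in a learning reduction. Our additional step makes the resulting examples uniform even given the key, including the examples on the decision boundary.

# 2 Techniques

If $A$ is uniform and $T$ is a surjective linear map, then $TA$ is uniform and reveals nothing about $T$. A reduction may therefore replace
$$(A,\ As+e)\qquad\text{by}\qquad(TA,\ TAs+Te),$$
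using a different secret $T$ for each batch. We use this freedom in two ways.

## 2.1 Proof Techniques for Theorem 1

Let every column of $T$ be a random matrix $uv^{\mathsf T}$, written as a vector. If $e$ has weight $w$, then $Te$ is a sum of $w$ independent such matrices. Its distribution no longer depends on the locations of the errors, and for fixed $w$ it is a quadratic function of a short uniform seed.

The reduction does not know $w$. When $\delta>1/2$, one batch is enough, and we condition on its weight. For smaller $\delta$ we need many batches. The bits $g_c$ then give the generator a binomial number of summands. The reduction matches this distribution by adding a suitably distributed number of its own summands.

## 2.2 Proof Techniques for Theorems 2 and 3

Majority tolerates a few errors at a typical input, but not at an input on its boundary. For constant $K$, the boundary has constant probability, so it cannot be ignored.

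We choose a basis adapted to each input. Suppose $z$ has slightly more zeros than ones. Arrange that any error that turns a zero into a one also turns many ones into zeros. Then a few errors cannot change the majority. In this basis, $z$ is the center of a Hamming ball on which the predicate is constant.

A meta-theorem converts such balls, one around each input, into a reduction from LPN. It remains to construct the balls. We use a random linear code for majority and a recursive use of BCH checks for decision trees.

### Organization of the Paper

Section 3 gives preliminaries. Section 4 proves Theorem 1. Section 5 proves the meta-theorem, Theorem 2, and Corollary 1. Section 6 proves Theorem 3.

# 3 Preliminaries

Logarithms are in base two, and $|e|$ denotes Hamming weight. Throughout, $n$ is the LPN dimension and $\eta=n^{-\delta}$.

Adversaries are polynomial-size circuit families. We write $X\approx_cY$ if each such family distinguishes $X$ from $Y$ with negligible advantage. A distribution is *pseudorandom* if it is indistinguishable from uniform. A circuit can sample any distribution on a polynomial-size set, or a uniform invertible matrix, up to negligible error. We suppress these errors.

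A *single explicit* generator has output polynomials that a deterministic polynomial-time algorithm writes down from the seed length. In a *collection*, they also depend on a public random index.

**Theorem 4** ([GL89]). *Let $(s,W)$ be jointly distributed, with $s\in\mathbb F_2^n$, and let $r\in\mathbb F_2^n$ be uniform and independent. Suppose polynomial-size circuits predict $\langle r,s\rangle$ from $(W,r)$ with non-negligible advantage. Then polynomial-size circuits recover $s$ from $W$ with non-negligible probability.*

The following lemma uses the search-to-decision argument of [AIK07]. Its fixed-weight case appears in [JKPT12].

**Lemma 1.** *Assume $\mathrm{LPN}(\delta)$. Let $M$ be polynomially bounded, and let $\Omega\subseteq\mathbb F_2^M$ have probability at least $1/\mathsf{poly}(n)$ under $\mathrm{Ber}(\eta)^M$. If $e$ is conditioned on $\Omega$, then $(A,As+e)$ is pseudorandom.*

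*Proof.* Conditioning increases the probability of recovering $s$ by at most a polynomial factor. So recovery remains hard.

Given $(A,y)$ and a uniform $r$, draw a uniform $h\in\mathbb F_2^M$ and put $A'=A+hr^{\mathsf T}$. The matrix $A'$ is uniform and independent of $(s,e,r,h)$, and
$$y=A's+e+\langle r,s\rangle h.$$
Given $\langle r,s\rangle=1$, the pair $(A',y)$ is uniform. Given $\langle r,s\rangle=0$, it is within $O(2^{-n})$ of the distribution in the lemma. A distinguisher with advantage $\epsilon$ therefore predicts $\langle r,s\rangle$ with advantage $\epsilon/2-O(2^{-n})$. By Theorem 4, $\epsilon$ is negligible. □

# 4 LPN vs. PPRGs of Degree Three and Two

**Theorem 1.** *Assume $\mathrm{LPN}(\delta)$. There is a single explicit pseudorandom generator that maps $N$ bits to at least $N^{1+\epsilon}$ bits for all large $N$, with either of the following parameters:*

1. *degree three and any constant $0<\epsilon<\delta/(4+\delta)$;*
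2. *degree two and any constant $0<\epsilon<(2\delta-1)/(5+2\delta)$, provided $\delta>1/2$.*

## 4.1 From Sparse Noise to Low-Rank Noise

Let $b\ge\log n$ be a polynomially bounded integer, and put $L=4b^2$. We identify $b\times b$ matrices with vectors of length $b^2$. Define
$$\mathcal R_j=\text{the law of }\sum_{c=1}^j u_cv_c^{\mathsf T},
\qquad
\mathcal R_t^*=\text{the law of }\sum_{c=1}^t g_cu_cv_c^{\mathsf T},$$
where all $u_c,v_c\in\mathbb F_2^b$ and $g_c\in\mathbb F_2$ are independent and uniform. Thus $\mathcal R_t^*$ is $\mathcal R_J$ with $J\leftarrow\mathrm{Bin}(t,1/2)$.

**Lemma 2.** *There is an efficient randomized map that takes $(A,y)\in\mathbb F_2^{L\times n}\times\mathbb F_2^L$ and a polynomially bounded integer $j\ge0$, and has the following properties up to statistical distance $2^{-b^2/2}$.*

1. *Fix $s$ and $e$. If $A$ is uniform and $y=As+e$, the output is $(A',A's+E)$, where $A'\in\mathbb F_2^{b^2\times n}$ is uniform and $E\leftarrow\mathcal R_{|e|+j}$ is independent of $A'$.*
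2. *If $(A,y)$ is uniform, the output is uniform.*

*Proof.* Draw the $L$ columns of a matrix $T$ independently from $\mathcal R_1$. Draw $E'\leftarrow\mathcal R_j$ and output $(TA,\,Ty+E')$.

For any nonzero $b\times b$ matrix $C$, we have $\Pr[u^{\mathsf T}Cv=1]\ge1/4$. By a union bound over $C$, the map $T$ fails to be surjective with probability at most
$$2^{b^2}(3/4)^{4b^2}\le2^{-b^2/2}.$$

In the first case the noise is $E=Te+E'$, whose law is exactly $\mathcal R_{|e|+j}$. Conditioned on any $(T,E')$ with $T$ surjective, $TA$ is uniform. We can therefore couple $TA$ with a uniform matrix independent of $E$, so that the two agree whenever $T$ is surjective. In the second case, the whole output is uniform whenever $T$ is surjective. □

The next lemma lets us choose $j$ without knowing $|e|$.

**Lemma 3.** *Let $W\leftarrow\mathrm{Bin}(L,\eta)$, let $t\ge1$, and suppose that $\theta=L\eta$ satisfies $\theta t\le1/3$. There is a random variable $J\in\{0,\dots,t\}$, independent of $W$, such that $W+J$ is within statistical distance $2^{-t}$ of $\mathrm{Bin}(t,1/2)$.*

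*Proof.* Put $q_i=\Pr[W=i]$ and $\pi_j=\binom tj2^{-t}$. We have
$$q_0\ge1/2,\qquad \Pr[W\ge i]\le\theta^i,\qquad \pi_{j-i}\le t^i\pi_j\quad(0\le i\le j\le t).$$
Define $\nu_0,\dots,\nu_t$ recursively by
$$\sum_{i=0}^j q_i\nu_{j-i}=\pi_j.$$
We claim that $0\le\nu_j\le2\pi_j$. If this holds for all smaller indices, then
$$0\le\sum_{i=1}^j q_i\nu_{j-i}\le2\pi_j\sum_{i\ge1}(\theta t)^i\le\pi_j.$$
Hence $0\le q_0\nu_j\le\pi_j$, which proves the claim.

The convolution $q*\nu$ equals $\pi$ on $\{0,\dots,t\}$. Its mass above $t$ is
$$\rho=\sum_{i=0}^t\nu_{t-i}\Pr[W>i]
\le2^{1-t}\theta\sum_{i\ge0}(\theta t)^i\le2^{-t}.$$
So $\nu$ has total mass $1+\rho$. Give $J$ the law $\nu/(1+\rho)$. The distance between $W+J$ and $\pi$ is then $\rho/(1+\rho)$. □

**Lemma 4.** *Assume $\mathrm{LPN}(\delta)$. Let $A\in\mathbb F_2^{Bb^2\times n}$ and $s$ be uniform, and let $E$ consist of $B$ independent blocks of length $b^2$. Then $(A,As+E)$ is pseudorandom in each of the following cases.*

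1. *$B$ is polynomially bounded, $t=\lceil\log^2n\rceil$, $12tb^2\eta\le1$, and each block has law $\mathcal R_t^*$.*
2. *$B=1$, $t\ge4b^2\eta+1$ is polynomially bounded, and $E\leftarrow\mathcal R_t$.*

*Proof.* For the first case, start with $BL$ LPN samples, which are pseudorandom by Lemma 1. Divide them into $B$ batches. Apply Lemma 2 to each batch, with an independent $J$ from Lemma 3. LPN samples are mapped to the stated distribution, and uniform samples to the uniform distribution. The total error is at most $B(2^{-t}+2^{-b^2/2})$, which is negligible.

For the second case, let $w$ be a most likely value of $\mathrm{Bin}(L,\eta)$. It has probability at least $1/(L+1)$ and satisfies $w\le L\eta+1\le t$. By Lemma 1, $L$ samples conditioned on $|e|=w$ are pseudorandom. Apply Lemma 2 with $j=t-w$. □

The second case is an average-case reduction from LPN to MinRank.

## 4.2 The Generators

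*Proof of Theorem 1.* Put $P=Bb^2$. The seed contains $A\in\mathbb F_2^{P\times n}$, $S\in\mathbb F_2^{n\times P}$, and the uniform bits needed to sample $P$ independent noise vectors $E_1,\dots,E_P$ as in Lemma 4. The output is the $P\times P$ matrix
$$AS+[E_1\mid\cdots\mid E_P].$$
It has degree three in the first case of Lemma 4, and degree two in the second.

To prove security, replace the columns by uniform vectors one at a time. Given a challenge $(A,y)$ from Lemma 4, put $y$ in column $i$. Fill the earlier columns uniformly, and generate the later columns from $A$ with fresh secrets and noise. The two challenge distributions give two adjacent hybrids. Hence the output is pseudorandom.

For degree three, fix a rational $0<\gamma<\delta/2$ and take
$$b=\lfloor n^\gamma\rfloor,\qquad B=\lceil n/b\rceil,\qquad t=\lceil\log^2n\rceil.$$
Then $tb^2\eta\to0$. The seed length is
$$2Pn+PBt(2b+1)=\Theta(n^{2+\gamma}\log^2n),$$
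and the output length is $\Theta(n^{2+2\gamma})$. The exponent $(2+2\gamma)/(2+\gamma)$ tends to $1+\delta/(4+\delta)$ as $\gamma\to\delta/2$.

For degree two, fix a rational $1/2<\gamma<(1+\delta)/3$ and take
$$b=\lfloor n^\gamma\rfloor,\qquad B=1,\qquad t=\lceil n/b\rceil.$$
Since $1-\gamma>2\gamma-\delta>0$, we have $t\ge4b^2\eta+1$ for large $n$. The seed length is $2Pn+2Ptb=\Theta(n^{1+2\gamma})$, and the output length is $\Theta(n^{4\gamma})$. The exponent $4\gamma/(1+2\gamma)$ tends to $1+(2\delta-1)/(5+2\delta)$ as $\gamma\to(1+\delta)/3$.

For an arbitrary seed length $N$, use the largest $n$ whose seed fits and ignore the remaining bits. This changes the exponents by $o(1)$. □

# 5 LPN vs. Learning Functions of Few Parities

Let $f:\mathbb F_2^K\to\mathbb F_2$, and put $p_f=\Pr_z[f(z)=1]$ for uniform $z$. We call $f$ *$m$-secure* if
$$\big(x_i,f(Ux_i)\big)_{i\le m}\ \approx_c\ (x_i,\beta_i)_{i\le m}.$$
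Here $U\in\mathbb F_2^{K\times N}$ and the $x_i\in\mathbb F_2^N$ are uniform, $\beta_i\leftarrow\mathrm{Ber}(p_f)$, and all these choices are independent.

**Theorem 2.** *Assume $\mathrm{LPN}(\delta)$, and let $K=K(N)\le(\delta/2)\log N$ be odd. Then $\mathrm{MAJ}_K$ is $m$-secure for every polynomially bounded $m\le N^{\delta K/65}$. Moreover, $\mathrm{MAJ}_3$ is $m$-secure for $m\le N^{2\delta'}$, for every constant $0<\delta'<\delta$.*

## 5.1 Affine Radius

**Definition 1.** A predicate $f:\mathbb F_2^K\to\mathbb F_2$ has *affine radius at least $D$* if, for every $z\in\mathbb F_2^K$, there is an invertible matrix $T_z$ such that
$$f(z+T_ze)=f(z)\qquad\text{whenever }|e|\le D.$$

Every predicate has affine radius at least zero. If one matrix had to serve for all $z$, only constant predicates would have positive radius.

## 5.2 Meta-Theorem

**Theorem 5.** *Assume $\mathrm{LPN}(\delta)$, and fix $0<\delta'<\delta$. Suppose $f$ has $K\le\delta'\log N$ inputs and affine radius at least $D$, where $f,K,D$ may depend on $N$. Then $f$ is $m$-secure for every polynomially bounded $m\le N^{\delta'(D+1)}$.*

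*Proof.* Put $n=\lfloor N/K\rfloor-1$. For large $N$, we have $n\ge\sqrt N$ and
$$K\eta\le N^{-\delta'}/8. \tag{1}$$
If several values of $N$ give the same $n$, a non-uniform reduction can select one on which its adversary succeeds.

*Step 1: bound the errors in each batch.* Take $m$ batches of $K$ LPN samples. By (1), some batch has more than $D$ errors with probability at most
$$m(K\eta)^{D+1}\le1/8.$$
Condition on this not happening. The samples remain pseudorandom by Lemma 1. The batch errors are now independent with law $\chi$, where $\chi$ is $\mathrm{Ber}(\eta)^K$ conditioned on weight at most $D$.

*Step 2: choose the distribution of centers.* We find a distribution $\nu$ such that $z+T_ze$ is exactly uniform for independent $z\leftarrow\nu$ and $e\leftarrow\chi$.

Consider the real stochastic matrix
$$Q(z,z')=\Pr_{e\leftarrow\chi}[z+T_ze=z'].$$
We can write $Q=(1-\theta)I+\theta Q'$, where $Q'$ is stochastic and $\theta=\Pr_\chi[e\ne0]\le K\eta$. Every real row vector $v$ satisfies
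$$\|vQ\|_1\ge(1-2\theta)\|v\|_1\ge\|v\|_1/2.$$
So $Q$ is invertible. Let $\mu$ be the uniform distribution and put $\nu=\mu Q^{-1}$. The entries of $\nu$ sum to one, and $\|\nu\|_1\le2$. By (1),
$$\|\nu-\mu\|_1=\theta\|\nu-\nu Q'\|_1\le4\theta\le2^{-K}.$$
Thus $\nu$ is nonnegative, and it is the required distribution. Every transition of $Q$ preserves $f$, so also
$$\Pr_{z\leftarrow\nu}[f(z)=1]=p_f. \tag{2}$$

*Step 3: turn each batch into a labeled example.* Given a batch $(A,y)$, draw a fresh $z\leftarrow\nu$. Output
$$X=[\,T_zA\mid z+T_zy\,]\in\mathbb F_2^{K\times(n+1)}
\quad\text{with label } f(z).$$

Suppose $y=As+e$, and fix $s$. Write $\bar s=(s,1)$. Then
$$X\bar s=z+T_ze.$$
This vector is uniform by Step 2. The matrix $T_zA$ is uniform and independent of $(z,e)$. These two objects determine $X$ bijectively, so $X$ is uniform. Since $|e|\le D$, its label is exactly $f(X\bar s)$.

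Suppose instead that $(A,y)$ is uniform. Then $X$ is uniform for every fixed $z$. By (2), the label is an independent $\mathrm{Ber}(p_f)$ bit. In both cases, different batches give independent outputs for fixed $s$.

*Step 4: randomize the key.* List the entries of $X$ and append uniform bits to obtain $x^0\in\mathbb F_2^N$. We have $X\bar s=U_0x^0$ for a matrix $U_0$ depending only on $s$. Its rows are nonzero and have disjoint supports, so it has rank $K$.

Draw one uniform invertible $N\times N$ matrix $G$, and replace every $x^0$ by $x=Gx^0$. For fixed $(s,G)$ the examples remain independent and uniform. In the LPN case, the key becomes $U_0G^{-1}$. This is uniform among rank-$K$ matrices, and hence within $2^{K-N}$ of a uniform matrix.

We have mapped the two indistinguishable distributions of Step 1 to the two distributions in the definition of $m$-security, up to negligible error. The tables for $T_z$ and $\nu$ have polynomial size because $2^K\le N$. □

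## 5.3 Majority

**Lemma 5.** *For odd $K$, the affine radius of $\mathrm{MAJ}_K$ is at least $\lfloor K/64\rfloor$. The affine radius of $\mathrm{MAJ}_3$ is at least one.*

*Proof.* Put $D=\lfloor K/64\rfloor$. Complementing all inputs complements the majority, so it suffices to treat $z$ with $w=|z|<K/2$. If $w\le K/4$, take $T_z=I$.

Otherwise, order the coordinates so that $z=(1^w,0^{K-w})$. We claim that some $R\in\mathbb F_2^{w\times(K-w)}$ satisfies
$$|Re'|\ge D\qquad\text{whenever }1\le|e'|\le D.$$
For uniform $R$, each such $Re'$ is uniform. A union bound shows that the claim fails with probability at most
$$\Big(\sum_{i\le D}\binom Ki\Big)^2\,2^{-w}
\le2^{(2h(1/64)-1/4)K}<1,$$
where $h$ is binary entropy and $h(1/64)<0.12$.

Define the invertible map $T_z(e,e')=(e+Re',\,e')$. Then
$$|z+T_z(e,e')|=w-|e+Re'|+|e'|.$$
Let $|e|+|e'|\le D$. If $e'=0$, this weight is at most $w$. If $e'\ne0$, then $|e+Re'|\ge D-|e|\ge|e'|$, and the weight is again at most $w$. The majority is therefore unchanged.

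Each level set of $\mathrm{MAJ}_3$ consists of four affinely independent points. For $z$ in such a set, take the differences to the other three points as the columns of $T_z$. □

*Proof of Theorem 2.* Apply Theorem 5 with $\delta'=64\delta/65$ and $D=\lfloor K/64\rfloor$, noting that $D+1>K/64$. For $K=3$, apply it with $D=1$ and any $\delta'<\delta$. □

*Proof of Corollary 1.* Composing the cubic generator a constant number of times gives any polynomial stretch at constant degree.

For the collection, fix an odd constant $K>65/\delta$. The index is a list of $\lfloor N^{\delta K/65}\rfloor$ uniform examples $x_i$, the seed is $U$, and the output bits are $\mathrm{MAJ}_K(Ux_i)$. Seed bits beyond a multiple of $K$ are ignored. Majority is balanced, so Theorem 2 gives pseudorandomness. Each output depends on $K$ parities of the seed. It therefore has degree at most $K$ and Fourier sparsity at most $2^K$. □

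# 6 Hardness of d-LRPDT

A complete binary tree of depth $d$ with labeled leaves defines a predicate $f$ on $2^d-1$ bits, one for each internal node. To evaluate it, start at the root and follow the bit at each visited node. The target in $d$-LRPDT is $f(Ux)$ for a uniform labeling and a uniform $U$.

The root has depth zero. A labeling is *$h$-mixed* if every node of depth at most $h$ has both labels among the leaves below it.

**Theorem 3.** *Assume $\mathrm{LPN}(\delta)$. Fix a constant $d_0\ge6$, put $\lambda=\lceil\log(d_0+1)\rceil$, and let*
$$m+1\le N^{\delta d_0/(3\lambda)}.$$

1. *Every depth-$d_0$ tree predicate with a $\lfloor d_0/2\rfloor$-mixed labeling is $(m+1)$-secure.*
2. *For every $d=d(N)$ with $d_0\le d=O(\log N)$, every polynomial-size learner for $d$-LRPDT with $m$ uniform examples has advantage at most $2^{-d_0/2}+\mathsf{negl}(N)$.*

Taking $d=d_0$ rules out learning with FPT samples and any fixed constant advantage. If $d\to\infty$, then $d_0$ can be arbitrarily large, so every polynomial-size learner has advantage $o(1)$.

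We first construct a basis in which any small nonzero error changes an early coordinate.

**Lemma 6.** *If $1\le r<2^\lambda$, there is an invertible $H\in\mathbb F_2^{r\times r}$ such that, for every $e\ne0$, the first nonzero coordinate of $He$ has index at most $\lambda|e|$.*

*Proof.* Choose distinct nonzero $\alpha_1,\dots,\alpha_r\in\mathbb F_{2^\lambda}$. For $j=1,\dots,r$, in this order, list the $\lambda$ binary linear forms giving the coordinates of
$$\sum_{i=1}^r e_i\alpha_i^j.$$
These are BCH parity checks. If $|e|=w>0$, the Vandermonde determinant shows that one of the first $w$ sums is nonzero. Thus one of the first $\lambda w$ forms is nonzero on $e$. In particular, the list has rank $r$.

Delete each form that lies in the span of its predecessors, and let the remaining forms be the rows of $H$. The first form that is nonzero on $e$ is never deleted, and deletion can only lower its index. □

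**Lemma 7.** *A tree predicate of depth $r<2^\lambda$ with a $D\lambda$-mixed labeling has affine radius at least $D$.*

*Proof.* We use induction on $D$, with $\lambda$ fixed. The case $D=0$ is immediate.

Fix an input $z$, and let $v_1,\dots,v_r$ be the internal nodes on its path. Let $Q_i$ be the subtree rooted at the child of $v_i$ that the path does not take. This root has depth $i$. The input coordinates split into the path coordinates and those of $Q_1,\dots,Q_r$. Write $z_i$ for the restriction of $z$ to $Q_i$.

For $i\le D\lambda$, put $D_i=D-\lceil i/\lambda\rceil$. The subtree $Q_i$ contains both labels, so choose an input $y_i$ with $Q_i(y_i)=f(z)$. Its labeling is $D_i\lambda$-mixed, because $i+D_i\lambda\le D\lambda$. Since $0\le D_i<D$, induction gives an invertible $T_i$ such that
$$Q_i(y_i+T_ie_i)=f(z)\qquad\text{whenever }|e_i|\le D_i. \tag{3}$$
For $i>D\lambda$, put $y_i=z_i$ and $T_i=I$.

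Take $H$ from Lemma 6. Write an error vector as $e=(e_0,e_1,\dots,e_r)$, where $e_0$ is its path part. Define $T_ze$ to be $He_0$ on the path, and
$$T_ie_i+(He_0)_i\,(y_i+z_i)$$
on $Q_i$. This linear map is block triangular with invertible diagonal blocks.

Let $|e|\le D$. If $e_0=0$, the path bits do not change, so the same leaf is reached. Otherwise, let $i$ be the first index with $(He_0)_i=1$. Lemma 6 gives $i\le\lambda|e_0|\le D\lambda$. On input $z+T_ze$, evaluation enters $Q_i$, where the input is $y_i+T_ie_i$. Moreover,
$$|e_i|\le D-|e_0|\le D-\lceil i/\lambda\rceil=D_i.$$
By (3), the value is $f(z)$. □

*Proof of Theorem 3.* Put $D=\lfloor d_0/(2\lambda)\rfloor$. A $\lfloor d_0/2\rfloor$-mixed labeling is $D\lambda$-mixed, and $D+1>d_0/(2\lambda)$. The first item follows from Lemma 7 and Theorem 5 with $\delta'=2\delta/3$.

For the second item, consider the $2^{d-d_0}$ bottom subtrees of depth $d_0$. Call one *good* if its labeling is $\lfloor d_0/2\rfloor$-mixed. Modify the experiment as follows: whenever an example reaches a good subtree $Q$, give it a fresh $\mathrm{Ber}(p_Q)$ label. Do this also for the example whose label is to be predicted.

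For every fixed labeling, this changes the success probability negligibly. To see this, make the replacement for one good subtree at a time. A challenge from the first item supplies all $m+1$ examples, together with that subtree's labels. All other parities are independent of its key, so the reduction samples them and computes the remaining labels itself. There are polynomially many hybrids and only finitely many labelings of a depth-$d_0$ tree.

In the modified experiment, let $Q$ be the subtree reached by the last example. If $Q$ is good, the learner succeeds with conditional probability at most $1/2+|p_Q-1/2|$. The choice of $Q$ is independent of the leaf labels, so its labeling is uniform. Consequently,
$$\mathbb E\,|p_Q-1/2|\le\sqrt{\operatorname{Var}(p_Q)}=2^{-d_0/2-1}.$$
A union bound over its nodes of depth $\lfloor d_0/2\rfloor$ gives
$$\Pr[Q\text{ is not good}]
\le2^{d_0/2+1-2^{d_0/2}}
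\le2^{-d_0/2-1},$$
where the last step uses $d_0\ge6$. Adding these two bounds proves the theorem. □
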